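# Shuffled Random Walks Are Instance-Optimal for Estimating Stationary Distributions, and the Spectral Method Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the stationary distribution of an unknown $n$-state Markov chain from independent transitions out of each state. The loss is the largest relative error over all states. The usual estimator is the spectral method, which returns the leading left eigenvector of the empirical transition matrix. Its sharp entrywise guarantees concern special chains, such as those arising in ranking, and rely on reversibility, a spectral gap and a bounded dynamic range.

We determine the optimal high-probability error, up to universal constants, for every irreducible chain and every allocation of samples. It is attained by an estimator that walks through the data without replacement and averages over reshufflings. The estimator works as soon as any method can reach a small constant relative error. From that sample size onward it is also optimal for every linear functional, with the Cramér–Rao variance as its leading term. We then bound the entrywise error of the spectral method for every irreducible chain. It can need $\sqrt n/\log n$ times more samples than necessary, even for Bradley–Terry–Luce scores with dynamic range 2, and no chain is worse.

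## 1 Introduction

Suppose that a Markov chain on $n$ states is unknown and that we see a few transitions out of each state. We want its stationary distribution $\pi$, with small relative error in every coordinate. This task arises in rank aggregation [NOS17], in molecular simulation [TVW15] and in the evaluation of long-run rewards. The samples are often far too few to learn even one row of the transition matrix, and $\pi$ depends nonlinearly on all rows at once.

### 1.1 Popular approaches

1. **The spectral method.** One computes the stationary distribution of the empirical transition matrix. For pairwise comparisons this is Rank Centrality [NOS17].
2. **Simulation.** One runs the chain, spending a fresh sample at each step, and reports the visit frequencies. This is easy to analyze. However, the run ends when one state runs out of samples, so it may ignore most of the data.

Chen, Fan, Ma and Wang [CFMW19] proved that the spectral method has optimal entrywise error for the Bradley–Terry–Luce (BTL) model on an Erdős–Rényi graph, when the dynamic range is bounded. Their proof combines a leave-one-out argument with a perturbation bound for transition matrices, which they put forward as a tool for other problems. That bound requires a reversible population chain and noise smaller than its spectral gap. They asked what happens for general graphs and for large dynamic range. Both questions lead to a more basic one: *for an arbitrary transition matrix, how well can the leading eigenvector be estimated entrywise, and does the spectral method achieve this accuracy?*

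### 1.2 Main contributions

Our answer assumes only irreducibility:

> *The stationary distribution is exactly as hard to estimate as its linearization. The optimal entrywise error is what Bernstein's inequality gives for the linear term, capped at a constant.*

The upper bound (Theorem 1) holds for an estimator that we call the *shuffled walk*. The lower bound (Theorem 2) holds at each individual chain. The two differ only by a universal constant, with no logarithmic or lower-order gap. The shuffled walk also has a linear expansion with the efficient variance (Theorem 3).

For the spectral method we prove an entrywise bound for all irreducible chains (Theorem 4). It contains an extra bias term, and Theorem 5 shows that this term cannot be removed.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\pi f=\sum_i\pi_if(i)$ and $\operatorname{osc}h=\max h-\min h$. The indicator of state $a$ is $\mathbf 1_a$. For a random variable $U$, let $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide universal constants. The constants $c,c_0>0$ are universal and sufficiently small, and $C$ is universal and sufficiently large.

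## 2 Statistical models and main results

### 2.1 Problem setup

**Samples.** Let $P$ be an irreducible transition matrix on $[n]$, $n\ge2$, with stationary distribution $\pi$. For each state $i$ we observe $N_i\ge2$ draws from the $i$-th row of $P$. All draws are independent. Let $N=\sum_iN_i$, and let $\widehat P$ be the empirical transition matrix.

**Goal.** We seek an estimate $\widehat\pi$ with small
$$\operatorname{err}(\widehat\pi,\pi)=\max_a|\widehat\pi_a/\pi_a-1|.$$
We also want $\widehat\pi f$ to estimate $\pi f$ well for each $f:[n]\to\mathbb R$.

**The linear term.** Let $h_f$ solve $(I-P)h_f=f-\pi f$; it is unique up to an additive constant. Set
$$\xi_f(i,j)=h_f(j)-(Ph_f)(i),\qquad \sigma_i^2(f)=\sum_jP_{ij}\,\xi_f(i,j)^2,\qquad \omega=\max_i\frac{\pi_i}{N_i}.$$
When $P$ is replaced by $\widehat P$, the first-order change in $\pi f$ is
$$\Lambda_f=\pi^\top(\widehat P-P)h_f .$$
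This is a sum of $N$ independent centered terms. Its variance $V_f$, and a bound $b_f$ on its terms, are
$$V_f=\sum_i\frac{\pi_i^2}{N_i}\sigma_i^2(f),\qquad b_f=\omega\operatorname{osc}h_f .$$
The variance $V_f$ is the Cramér–Rao bound for $\pi f$. Bernstein's inequality controls $\Lambda_f$ at the scale
$$\varepsilon_f(t)=\sqrt{V_ft}+b_ft .$$

**Hitting times.** Let $H_a(i)$ be the expected time to reach $a$ from $i$, with $H_a(a)=0$, and let $H_{\max}=\max_{a,i}H_a(i)$. The relative error at $a$ corresponds to $f_a=\mathbf 1_a/\pi_a$. The mean return time to $a$ is $1/\pi_a$, so $h_{f_a}=-H_a$. Define
$$V=\max_aV_{f_a},\qquad B=\max_ab_{f_a}=\omega H_{\max},\qquad \varepsilon(t)=\sqrt{Vt}+Bt .$$
One always has $V\le2B$ (Lemma 1), but $V$ can be much smaller.

### 2.2 Algorithms

**The spectral method** returns the stationary distribution $\pi^{\rm sp}$ of $\widehat P$.

**The shuffled walk** repeats the following run $J$ times on the same data, with independent shuffles. Let $k_i=\lfloor N_i/2\rfloor$.

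> 1. Put the samples of each state in a uniformly random order. Start at state 1, with all counters $\ell_i=0$.
> 2. At state $i$, stop if $\ell_i=k_i$. Otherwise increase $\ell_i$ by one, move to the state given by the $\ell_i$-th sample of $i$, and repeat this step.
> 3. Record the final vector $\ell$ and the number of steps $T=\sum_i\ell_i$.

The output is $\widehat\pi=\bar\ell/\bar T$, where bars denote averages over the $J$ runs. Unless stated otherwise we take $J\ge N$. The choice $J=N$ costs $O(N^2)$ operations. The algorithm needs no knowledge of $P$.

### 2.3 Main results

**Theorem 1 (Upper bound).** *Let $t\ge\log(4n)$ and suppose that $Bt\le c_0$. With probability at least $1-e^{-2t}$, the shuffled walk satisfies*
$$\operatorname{err}(\widehat\pi,\pi)\lesssim\varepsilon(t).$$
*For each $f$, it also satisfies $|\widehat\pi f-\pi f|\lesssim\varepsilon_f(t)$ with probability at least $1-e^{-2t}$.*

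The converse involves only chains that are statistically close to $P$. Let $\mathcal N_t(P)$ be the set of irreducible transition matrices $P'$ with
$$\sum_iN_i\sum_j\Big(\sqrt{P'_{ij}}-\sqrt{P_{ij}}\Big)^2\le t .$$

**Theorem 2 (Lower bound at every chain).** *Fix any irreducible $P$, any sample sizes and any $t>0$.*

1. *There is $P'\in\mathcal N_t(P)$ such that every estimator, under $P$ or under $P'$, has entrywise error at least $c\min\{1,\varepsilon(t)\}$ with probability at least $e^{-t}/4$.*
2. *Suppose that $Bt\le1/100$. For each $f$ there is $P'\in\mathcal N_t(P)$ such that every estimator of the stationary mean of $f$, under $P$ or under $P'$, has error at least $\varepsilon_f(t)/64$ with probability at least $e^{-t}/4$.*

In particular, the hypothesis $Bt\le c_0$ of Theorem 1 is necessary: when it fails, no method achieves a small constant error.

**Remark 1.** If $Bt\le c$, the bounds of Theorem 1 hold at every $P'\in\mathcal N_t(P)$, with the rates computed at $P$ (Appendix A). Thus $\varepsilon(t)$ and $\varepsilon_f(t)$ are the minimax errors over this neighborhood, even among estimators that are told $P$.

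For example, let $N_i=L$ for all $i$, and put $v=\max_a\sum_i\pi_i^2\sigma_i^2(f_a)$. The number of samples per state that is necessary and sufficient for error $\delta\le c$, with polynomially small failure probability, is
$$L\asymp\Big(\frac{v}{\delta^2}+\frac{\pi_{\max}H_{\max}}{\delta}\Big)\log n .$$
On the three-dimensional torus $H_{\max}\asymp n$. Hence $O(\log n)$ samples per state give constant accuracy, although the spectral gap is of order $n^{-2/3}$.

### 2.4 Efficiency, and the limits of the spectral method

Theorem 1 comes from a finer expansion.

**Theorem 3 (Linear expansion).** *Let $t\ge2$ and suppose that $\eta:=\sqrt{B(t+\log n)}\le c$. For each $f$, with probability at least $1-3e^{-t}$,*
$$|\widehat\pi f-\pi f-\Lambda_f|\lesssim\eta\sqrt{V_ft}+b_ft\qquad\text{and}\qquad|\Lambda_f|\lesssim\varepsilon_f(t).$$

By Lindeberg's theorem, $(\widehat\pi f-\pi f)/\sqrt{V_f}$ is therefore asymptotically standard normal along any sequence of problems with $B\log n\to0$ and $b_f^2/V_f\to0$.

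*Proof of Theorem 1.* Apply Theorem 3 with $3t$ in place of $t$, either to $f$ or to each of $f_1,\dots,f_n$. The failure probability is at most $3ne^{-3t}\le e^{-2t}$. ∎

To describe the spectral method, let $F_{ij}=\pi_iP_{ij}$ and $F(S,S^c)=\sum_{i\in S,j\notin S}F_{ij}$. Define
$$\Phi=\min_{\emptyset\ne S\subsetneq[n]}\frac{F(S,S^c)}{\min\{\pi(S),\pi(S^c)\}},\qquad\Gamma=\min\Big\{\sqrt n,\ \frac{\log(1/\pi_{\min})}{\Phi}\Big\}.$$

**Theorem 4 (Entrywise error of the spectral method).** *Let $t\ge\log(4n)$ and suppose that $B(t+\Gamma)\le c_0$. With probability at least $1-e^{-2t}$, the matrix $\widehat P$ is irreducible and*
$$\operatorname{err}(\pi^{\rm sp},\pi)\lesssim\sqrt{Bt}+B\Gamma .$$

When $\Gamma\lesssim\log n$, the spectral method thus reaches constant accuracy at the optimal sample size, whether or not the chain is reversible. For every chain it does so with $O(\sqrt n/\log n)$ times the optimal sample size. Theorem 5 shows that this factor is attained.

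### 2.5 Heuristic arguments

This subsection is not used in the proofs. The spectral estimate satisfies
$$\pi^{\rm sp}f-\pi f=\Lambda_f+(\pi^{\rm sp}-\pi)^\top(\widehat P-P)h_f .$$
The two random factors in the last term are correlated, because the noise in row $i$ moves $\pi_i^{\rm sp}$. Each of the $n$ covariances is tiny. On an expander their sum is harmless, but along a long bottleneck it can dominate $\Lambda_f$.

The shuffled walk obeys a similar identity, with the counts $\ell$ as weights. A sample that the walk is about to read is exchangeable with the samples that it will never read. After averaging over shuffles, the noise in the identity can therefore be taken from the unread half of the data, which is independent of $\ell$. The covariances vanish. Every sample falls in the unread half equally often, so no efficiency is lost.

### 2.6 Other related works

For BTL models on Erdős–Rényi graphs, [CGZ22] showed that the spectral method has a suboptimal leading constant, and [GSZ23] derived its limiting distribution. On general graphs, [HOS19, Che23] obtained effective-resistance rates for other estimators, given sufficiently many comparisons. The report [Che23] also points out difficulties of the spectral method under a large dynamic range. Recent entrywise bounds for Rank Centrality [LMS26, YM26] depend on a spectral gap and on the dynamic range. All of these works concern reversible population chains.

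Perturbation identities for $\pi$ go back to [Sch68, CM00]. The closest deterministic result is [TVW15], which finds the sharp sensitivity of $\log\pi$ to each entry of $P$. Up to a constant, $B$ is the largest of these sensitivities after division by $N_i$. Their bound adds absolute perturbations, so it does not capture cancellation in random noise.

Estimation from one trajectory is studied in [HKL+19, WK19] in terms of spectral gaps. For discounted values, instance-dependent bounds appear in [PW21, KPR+21]; the optimality result of [KPR+21] requires a sample size quadratic in the horizon. The second-order bias of plug-in value estimates was computed in [MSST07]. Our notion of optimality is the two-point modulus of [DL91, CL15].

The ingredients of the shuffled walk have precedents. Driving a chain by stacks of samples is classical [Wil96], and [MLBP16] replays logged transitions in this way. Variance reduction by averaging over rearrangements of observed paths appears in [CN98, GO11]. Our contribution is the finite-sample optimality of such an average, proved through Lemma 3.

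The proof of Theorem 4 borrows the martingale view of gradual sparsification from [KPPS17], and the union bound over cuts from [Kar99]. Lemma 5 is a nonreversible counterpart of the bound on the length of electrical flows in [KM11].

## 3 Extension: top-$K$ ranking

**Ranking without a parametric model.** Let $S$ consist of the $K$ states with the largest stationary probabilities, and assume the hypotheses of Theorem 1. For $a\in S$ and $b\notin S$, write $f=\mathbf 1_a-\mathbf 1_b$. If $\pi_a-\pi_b>C\varepsilon_f(t)$ for all such pairs, the shuffled walk recovers $S$ with probability at least $1-n^2e^{-2t}$.

Conversely, suppose that one pair has $V_f\ge b_f^2t$ and $\pi_a-\pi_b<\frac14\sqrt{V_ft}$. Lemma 6, applied to $-f$, gives a nearby chain in which $b$ outranks $a$. By (8), every method fails on one of the two chains with probability at least $e^{-t}/4$.

**The BTL model.** Let $G$ be a connected graph with degrees $d_i$ and largest effective resistance $r_G$. Let $w_1\ge\dots\ge w_n>0$ be the scores, with $\kappa=w_1/w_n$ and $\Delta_K=(w_K-w_{K+1})/w_K$. Item $i$ initiates $N_i=Ld_i$ comparisons, each with a uniformly random neighbor, and we record the winners. This is our model with
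$$P_{ij}=\frac1{d_i}\,\frac{w_j}{w_i+w_j}\quad(j\sim i),\qquad\pi_i=\frac{d_iw_i}{W},\qquad W=\sum_id_iw_i,$$
and with the remaining mass on the diagonal.

Here $\omega=w_1/(LW)$, and $F_{ij}\ge w_n/(2W)$ on edges. The commute time of a reversible chain is the effective resistance for the conductances $F_{ij}$ [AF02]. Hence $B\le2\kappa r_G/L$, and Theorem 1 gives the following.

**Corollary 1.** *If $L\ge C\kappa r_G\log n$, then with probability at least $1-n^{-10}$,*
$$\operatorname{err}(\widehat\pi,\pi)\lesssim\sqrt{\frac{\kappa r_G\log n}{L}} .$$
*On this event, the $K$ largest values of $\widehat\pi_i/d_i$ identify the top $K$ items, provided that $L\ge C\kappa r_G\Delta_K^{-2}\log n$.*

An Erdős–Rényi graph with $np\ge C\log n$ has $r_G\lesssim1/(np)$ with high probability. The condition then reads $n^2pL\gtrsim\kappa n\Delta_K^{-2}\log n$. The spectral guarantee of [CFMW19] has $\kappa^2$ in place of $\kappa$ and requires $np\gtrsim\kappa^5\log n$.

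Their sampling scheme differs slightly, since it has exactly $L$ comparisons per edge. When $L\ge C\log n$, such data can simulate our scheme with parameter $\lfloor L/8\rfloor$: by Chernoff's bound, with high probability no edge is requested more than $L$ times.

**Theorem 5 (Failure of the spectral method).** *For each $m\ge2$ there is a BTL instance with $n=2m^2+m+1$, $\kappa=2$, $r_G\le5$ and $B\asymp1/L$ that has the following property. If $C\log n\le L\le cn$, then with probability at least $0.9$,*
$$\operatorname{err}(\pi^{\rm sp},\pi)\gtrsim\min\{1,\sqrt n/L\}.$$
*The same bound holds for Rank Centrality with exactly $L$ comparisons per edge, as an estimate of the normalized scores.*

On this instance the shuffled walk has error $O(\sqrt{\log n/L})$. It is accurate once $L\gg\log n$, whereas the spectral method needs $L\gg\sqrt n$.

## 4 Discussion

Three questions remain outside these results.

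*Constant confidence.* The entrywise bounds match when the failure probability is at most of order $1/n$. At constant confidence, they leave a logarithmic gap.

*One functional with fewer samples.* The condition $B\log n\lesssim1$ is necessary for estimating all entries with high probability. A particular mean $\pi f$ may be estimable earlier, and we do not determine its optimal error in that range.

*Structured chains.* Theorem 2 allows arbitrary nearby chains. If the BTL structure is known, a method that exploits it may do better when $\kappa$ is large.

## 5 Analysis for the shuffled walk

### 5.1 Preliminaries

The proofs of the next two lemmas are in Appendix B. The standard facts (F1)–(F3) are stated in Appendix D.

**Lemma 1.** *If $\pi'$ is stationary for a transition matrix $P'$, then*
$$\pi'f-\pi f=\pi'^\top(P'-P)h_f. \tag{1}$$
*Moreover, $\sum_i\pi_i\sigma_i^2(f_a)\le2H_{\max}$ for all $a$, $V\le2B$, and $N_i\ge1/(2B)$ for all $i$.*

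Consider one run. Let $X_{i,1},\dots,X_{i,N_i}$ be the shuffled samples of state $i$, and let $Y_0,\dots,Y_T$ be the path. Under the joint law of data and shuffle, the $X_{i,k}$ are independent draws from the rows of $P$. So $Y$ is a Markov chain with matrix $P$, run until a stopping time $T\le N$. Telescoping gives
$$U:=\sum_i\ell_i\big(f(i)-\pi f\big)=h_f(Y_0)-h_f(Y_T)+M^f, \tag{2}$$
where
$$M^f=\sum_{s<T}\xi_f(Y_s,Y_{s+1})=\sum_i\sum_{k\le\ell_i}\xi_f(i,X_{i,k}).$$
This is a stopped martingale. Its increments are at most $\operatorname{osc}h_f$ in absolute value, and its predictable variation is $\sum_i\ell_i\sigma_i^2(f)$.

Put $T_0=\min_ik_i/\pi_i$, so that $1/(3\omega)\le T_0\le1/(2\omega)$. Put also $Z=\max_a|\ell_a/\pi_a-T|$.

**Lemma 2 (One run).** *We always have $|T-T_0|\le Z$, and hence $|\ell_a/\pi_a-T_0|\le2Z$ for all $a$. Under the hypotheses of Theorem 3, $\|Z\|_t\lesssim\eta T_0$.*

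### 5.2 An exchange identity

Let $\mathcal D$ denote the data before shuffling. Let $\widetilde P$ be the empirical transition matrix of the samples $X_{i,r}$ with $r>k_i$. The walk never reads these samples, so $\widetilde P$ is independent of $\ell$ under the joint law. Also, $\mathbb E[\widetilde P\mid\mathcal D]=\widehat P$.

**Lemma 3.** *For every $f$,*
$$\mathbb E[M^f\mid\mathcal D]=\mathbb E\big[\ell^\top(\widetilde P-P)h_f\mid\mathcal D\big].$$

*Proof.* Fix $i$ and $k\le k_i<r\le N_i$. The event $\{\ell_i\ge k\}$ says that the walk makes a $k$-th visit to $i$. It is determined by $X_{i,1},\dots,X_{i,k-1}$ and the other rows. Swapping positions $k$ and $r$ in row $i$ preserves this event, and it preserves the law of the shuffle given $\mathcal D$. Therefore
$$\mathbb E\big[\mathbf 1\{\ell_i\ge k\}\,\xi_f(i,X_{i,k})\mid\mathcal D\big]=\mathbb E\big[\mathbf 1\{\ell_i\ge k\}\,\xi_f(i,X_{i,r})\mid\mathcal D\big].$$
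Average over $r>k_i$, and then sum over $k\le k_i$ and over $i$. ∎

### 5.3 Proof of Theorem 3

**Step I: the average over all shuffles.** Define
$$R=(\ell/T_0-\pi)^\top(\widetilde P-P)h_f .$$
By (2), Lemma 3 and $\mathbb E[\widetilde P\mid\mathcal D]=\widehat P$,
$$\big|\mathbb E[U\mid\mathcal D]/T_0-\Lambda_f-\mathbb E[R\mid\mathcal D]\big|\le\operatorname{osc}(h_f)/T_0\le3b_f .$$

Now condition on $\ell$ instead of $\mathcal D$. Then $R$ is a sum of independent centered terms, one for each sample in the second halves. Since $N_i-k_i\ge N_i/2$, Lemma 2 bounds their total variance by
$$\sum_i\frac2{N_i}\Big(\frac{\ell_i}{T_0}-\pi_i\Big)^2\sigma_i^2(f)\le\frac{8Z^2}{T_0^2}V_f .$$
Both $\ell_i/T_0$ and $\pi_i$ lie in $[0,k_i/T_0]$, and $k_i\le N_i-k_i$. So each term is at most $\operatorname{osc}(h_f)/T_0\le3b_f$ in absolute value.

Fact (F1) and Lemma 2 give $\|R\|_t\lesssim\eta\sqrt{V_ft}+b_ft$. Conditional expectation does not increase this norm. Hence
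$$\big\|\mathbb E[U\mid\mathcal D]/T_0-\Lambda_f\big\|_t\lesssim\eta\sqrt{V_ft}+b_ft. \tag{3}$$

**Step II: finitely many shuffles.** We have $T\le N$ and $t\le1/B\le2N$. Thus (2) and (F1) give $\|U\|_t\lesssim\sqrt{tN}\operatorname{osc}h_f$. Given $\mathcal D$, the runs are i.i.d. Applying (F2) conditionally and using $J\ge N$, we obtain
$$\big\|\bar U-\mathbb E[U\mid\mathcal D]\big\|_t\lesssim\sqrt{t/J}\,\|U\|_t\lesssim t\operatorname{osc}h_f\lesssim T_0b_ft. \tag{4}$$

**Step III: normalization.** Lemma 2 and the triangle inequality give $\|\bar T/T_0-1\|_t\lesssim\eta$. Fact (F1) gives $\|\Lambda_f\|_t\lesssim\varepsilon_f(t)$. By Markov's inequality, (3) and (4), the following bounds hold together with probability at least $1-3e^{-t}$:
$$|\bar U/T_0-\Lambda_f|\lesssim\eta\sqrt{V_ft}+b_ft,\qquad|\bar T/T_0-1|\le C\eta\le\tfrac12,\qquad|\Lambda_f|\lesssim\varepsilon_f(t).$$
Since $\widehat\pi f-\pi f=\bar U/\bar T$, the theorem follows. ∎

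**Remark 2 (Fewer runs).** For $f=f_a$ we have $|U|\le Z$. When $t\gtrsim\log n$ and $J\ge1/B$, the left side of (4) is then $O(T_0Bt)$. So $J=2\min_iN_i$ runs suffice for the entrywise claim of Theorem 1. By Lemma 2, a single run already has error $O(\sqrt{Bt})$, which is enough for Corollary 1.

## 6 Analysis for the spectral method

### 6.1 Preliminaries

We will start from a very large sample and delete observations until only the actual data remain. The next two lemmas control each deletion, and they are proved in Appendix C. In both, all quantities refer to the chain in the statement. We abbreviate $\xi_a=\xi_{f_a}$.

**Lemma 4 (Deleting one sample).** *Let $P$ be an irreducible empirical matrix with $m_i\ge2$ samples in row $i$. Suppose that $H_{\max}\max_i\pi_i/m_i\le\beta\le1/8$. Delete from row $i$ a uniformly chosen sample, with value $j$, and use primes for the resulting chain. Then $P'$ is irreducible. Each of the quantities*
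$$\pi'_a/\pi_a-1,\qquad\big(H'_a(b)-H_a(b)\big)/H_{\max}$$
*can be written as $u/(1-\theta)$ where, with expectations taken over $j$,*
$$\mathbb Eu=0,\qquad|u|\le\frac{4\pi_i}{m_i}|\xi_a(i,j)|,\qquad|\theta|\le4\beta,\qquad\mathbb E\theta^2\le\frac{8\beta}{m_i}.$$

**Lemma 5.** *For every irreducible chain and every $a$,*
$$\sum_{i,j}F_{ij}|\xi_a(i,j)|\lesssim\Phi^{-1}\log(1/\pi_{\min}).$$

### 6.2 Proof of Theorem 4

**Step I: the interpolation.** Extend the samples of each row to an infinite i.i.d. sequence. Independently, let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes with rates $N_1,\dots,N_n$. Put $m_i(s)=\max\{N_i,\Pi_i(s)\}$, and let $P^s$ be the empirical matrix of the first $m_i(s)$ samples of each row $i$. A superscript $s$ marks quantities of this chain. Almost surely, $P^s\to P$ as $s\to\infty$.

We let $s$ decrease, revealing the counts $\Pi_i(s)$ and the matrices $P^s$. In this filtration, row $i$ loses a sample at rate $m_i(s)/s$ as long as $m_i(s)>N_i$, and it is frozen afterwards. By exchangeability, the lost sample is uniform among the current ones.

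**Step II: two good events.** The process $\Pi_i(s)/s$ is a martingale as $s$ decreases. Doob's inequality and Chernoff's bound show that
$$N_is/2\le\Pi_i(s)\le2N_is\qquad\text{for all }i \tag{5}$$
holds for all $s\ge1/2$, except with probability $2ne^{-c/B}\le e^{-4t}$. Here we used $N_i\ge1/(2B)$. On this event, $P^{1/2}=\widehat P$.

For $\emptyset\ne S\subsetneq[n]$, let $\chi^s(S)$ be the sum of $\pi_iP^s_{ij}$ over the ordered pairs $(i,j)$ separated by $S$. Its mean is $\chi(S)=2F(S,S^c)$, which is the cut function of the undirected weights $F_{ij}+F_{ji}$.

Take $a\in S$ and $b\notin S$. The chain completes round trips between them at rate $1/(H_a(b)+H_b(a))$, and each trip leaves $S$ at least once. Hence $\chi(S)\ge1/H_{\max}$.

Given the Poisson processes, $\chi^s(S)$ is a martingale as $s$ decreases. Its final value $\chi^0(S)$ is a sum of independent variables in $[0,\omega]$. By the inequalities of Doob and Chernoff, it ever drops below $\chi(S)/2$ with probability at most $e^{-\chi(S)/(8\omega)}$. Group the cuts by the integer part $k$ of their ratio to the minimum cut, and apply (F3). This shows that
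$$\chi^s(S)\ge\chi(S)/2\qquad\text{for all }S \tag{6}$$
holds for all $s$, except with probability $\sum_{k\ge1}n^{2k+2}e^{-k/(8B)}\le e^{-4t}$.

**Step III: drift and variation.** Call $s\ge1/2$ *regular* if (5) and (6) hold at $s$, the matrix $P^s$ is irreducible, and
$$\operatorname{err}(\pi^s,\pi)\le\tfrac12,\qquad H^s_{\max}\le2H_{\max}.$$
At a regular time, Lemma 4 applies to $P^s$ with $\beta=6B/s$. Also $\Phi^s\ge\Phi/8$ and $\pi^s_{\min}\ge\pi_{\min}/2$.

We track the $n+n^2$ processes $\pi_a^s/\pi_a$ and $H_a^s(b)/H_{\max}$. At a regular time, the jump of each is as in Lemma 4, multiplied by a predictable factor of at most 2. So the jumps are $O(B)$. Write $\mathbb E_i$ for the expectation over a deletion in row $i$. By Lemma 1 for $P^s$,
$$\sum_im_i\,\mathbb E_iu^2\lesssim\sum_{i,j}\frac{(\pi_i^s)^2}{m_i}P^s_{ij}\,\xi^s_a(i,j)^2\lesssim\beta .$$
Thus the predictable variation grows at rate $O(\beta/s)$.

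Since $\mathbb E_iu=0$ and $|\theta|\le1/2$, the drift has rate $O\big(s^{-1}\sum_im_i\mathbb E_i|u\theta|\big)$. We bound this sum in two ways.

- By Cauchy–Schwarz and $\sum_im_i\mathbb E_i\theta^2\le8n\beta$, it is $O(\beta\sqrt n)$.
- By $|\theta|\le4\beta$ and Lemma 5 for $P^s$, it is $O\big(\beta\,\Phi^{-1}\log(1/\pi_{\min})\big)$.

Hence the drift has rate $O(\beta\Gamma/s)$.

**Step IV: conclusion.** Choose $s_1>1/2$ so large that, with probability at least $1-e^{-4t}$, the matrix $P^{s_1}$ is irreducible and every tracked quantity is within $B$ of its value at $P$. Run the processes from $s_1$ down to $1/2$, and stop them at the first time that is not regular.

Since $\int_{1/2}^\infty(\beta/s)\,ds=12B$, the total predictable variation is $O(B)$ and the total drift is $O(B\Gamma)$. By (F1) and a union bound, except with probability $e^{-4t}$, every stopped process stays within $C(\sqrt{Bt}+B\Gamma)\le1/4$ of its value at $P$.

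Suppose that all four good events occur. Then (5) and (6) always hold, so regularity can be lost only at a deletion. After that deletion the matrix is still irreducible by Lemma 4, and the tracked quantities still obey the last bound. So regularity is never lost, and the bound holds at $s=1/2$, where $P^s=\widehat P$. The total failure probability is at most $4e^{-4t}\le e^{-2t}$. ∎

### 6.3 Proof of Theorem 5

**The instance.** Take hubs $0,1,\dots,m$. Join hubs $k-1$ and $k$ by $m$ internally disjoint paths $(k-1)\text{ – }x\text{ – }y\text{ – }k$. Give score 1 to each vertex $y$ and score 2 to all other vertices. Consecutive hubs are at resistance $3/m$, and every other vertex is adjacent to a hub. So $r_G\le5$. By Lemma 1 and Section 3, $1/(4L)\le B\le20/L$.

**Reduction to the hubs.** For one path, let $p$ be the fraction of the non-loop samples of $x$ that go to $y$. Let $q$ be the fraction of the non-loop samples of $y$ that go to $x$. Define
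$$\alpha=\frac{p(1-q)}{1-pq},\qquad\alpha'=\frac{q(1-p)}{1-pq}.$$
Under $\widehat P$, these are the probabilities of leaving the path at its far end when it is entered at $x$ and at $y$, respectively. In degenerate cases, set $p=2/5$ or $q=1/2$ if the fraction is undefined, and set $\alpha=\alpha'=0$ if $pq=1$.

Let $\nu$ count the samples from hub $k-1$ to $x$, and let $\nu'$ count those from hub $k$ to $y$. Their means are $L/2$ and $L/3$. Summing over the $m$ paths between these hubs, put
$$A_k=\frac1{mL}\sum\nu\alpha,\qquad A_k'=\frac1{mL}\sum\nu'\alpha' .$$

Since $L\ge C\log n$, with probability at least $0.99$ every directed edge count is within a factor of 2 of its mean. On this event $\widehat P$ is irreducible and $A_k,A_k'\asymp1$. The empirical chain watched on the hubs is a birth–death chain, and $\pi_k\propto N_k$ on the hubs. Detailed balance gives $\rho_k/\rho_{k-1}=A_k/A_k'$ for $\rho_k=\pi_k^{\rm sp}/\pi_k$. Therefore
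$$\log\frac{\rho_m}{\rho_0}\ge8\sum_k(A_k-A_k')-C\sum_k\Big[(A_k-\tfrac18)^2+(A_k'-\tfrac18)^2\Big]. \tag{7}$$

**The bias.** The variables $p$ and $q$ are independent of each other and of the hub rows. Their means are $2/5$ and $1/2$. The expected numbers of non-loop samples at $x$ and $y$ are $5L/6$ and $4L/3$, so
$$\operatorname{Var}p=\frac{36}{125L}+O(L^{-2}),\qquad\operatorname{Var}q=\frac3{16L}+O(L^{-2}).$$
Their third absolute central moments are $O(L^{-3/2})$.

At $(p,q)=(2/5,1/2)$ we have $\alpha/2=\alpha'/3=1/8$. At the same point, the function
$$g=\frac\alpha2-\frac{\alpha'}3=\frac{3p-2q-pq}{6(1-pq)}$$
has $g_{pp}=125/192$ and $g_{qq}=-1/2$. Both $\alpha$ and $\alpha'$ are bounded, and they are smooth near this point. Taylor expansion shows that $\mathbb EA_k$ and $\mathbb EA_k'$ equal $1/8+O(1/L)$, and that
$$\mathbb E(A_k-A_k')=\mathbb Eg=\frac3{64L}+O(L^{-3/2}).$$
Conditioning on the hub rows gives $\operatorname{Var}A_k+\operatorname{Var}A_k'\lesssim1/(mL)$.

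The $A_k$ are independent of one another, and so are the $A_k'$. By the inequalities of Chebyshev and Markov, with probability at least $0.95$ the right side of (7) is at least
$$\frac m{4L}-O\Big(\frac1{\sqrt L}+\frac m{L^2}\Big)\ge\frac m{8L}.$$
The last step uses $C\le L\le cn$. It follows that $\rho_0$ or $\rho_m$ differs from 1 by at least $c\min\{1,m/L\}$.

**Rank Centrality.** Here the transition probability from $i$ to a neighbor $j$ is a common constant times the fraction of their $L$ comparisons won by $j$. Along one path, let $z_1,z_2,z_3$ be these fractions in the direction of hub $k$. They are independent, with means $1/2$, $1/3$ and $2/3$. The same reduction applies, with $A_k$ and $A_k'$ equal to the averages over paths of
$$\frac{z_1z_2z_3}D\quad\text{and}\quad\frac{(1-z_1)(1-z_2)(1-z_3)}D,\qquad D=(1-z_1)(1-z_2+z_3)+z_2z_3 .$$
At the means, both equal $1/8$ and $D=8/9$.

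Let $Q$ be the first numerator minus the second. Both $Q$ and $D$ are multilinear. At the means, $Q=0$, $\operatorname{Var}(z_r)\,\partial_rQ=1/(9L)$ for each $r$, and $\sum_r\partial_rD=-1/3$. Hence
$$\mathbb E\frac QD=-\frac1{D^2}\sum_r\operatorname{Var}(z_r)\,\partial_rQ\,\partial_rD+O(L^{-3/2})=\frac3{64L}+O(L^{-3/2}),$$
where the middle expression is evaluated at the means. The paths are independent, so the remaining estimates are unchanged. ∎

## Appendix A. Proof of Theorem 2 and Remark 1

The following deterministic perturbation bound is sharp at every chain.

**Lemma 6.** *Suppose that $Bt\le1/100$, and let $f$ be nonconstant.*

1. *Every $P'\in\mathcal N_t(P)$ satisfies $\operatorname{err}(\pi',\pi)\le1/2$ and $|\pi'f-\pi f|\le3\varepsilon_f(t)$.*
2. *Some $P'\in\mathcal N_{t/2}(P)$ satisfies $|\pi'f-\pi f|\ge\varepsilon_f(t)/32$. If $V_f\ge b_f^2t$, it can be chosen so that $\pi'f-\pi f\ge\frac14\sqrt{V_ft}$.*

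*Proof.* Put $\psi_{ij}=\pi_i\xi_f(i,j)/N_i$. Then $|\psi_{ij}|\le b_f$ and $\sum_{i,j}N_iP_{ij}\psi_{ij}^2=V_f$. Identity (1) becomes
$$\pi'f-\pi f=\sum_{i,j}\frac{\pi_i'}{\pi_i}N_i(P'_{ij}-P_{ij})\psi_{ij}.$$

For part 1, let $\Delta=\operatorname{err}(\pi',\pi)$ and $\delta_{ij}=|\sqrt{P'_{ij}}-\sqrt{P_{ij}}|$. We have $|P'_{ij}-P_{ij}|\le2\sqrt{P_{ij}}\,\delta_{ij}+\delta_{ij}^2$. Cauchy–Schwarz gives
$$|\pi'f-\pi f|\le(1+\Delta)\big(2\sqrt{V_ft}+b_ft\big).$$
Taking $f=f_a$ and using $V\le2B$ yields $\Delta\le0.3(1+\Delta)$. Both claims follow.

For part 2, suppose first that $V_f\ge b_f^2t$. Let $\lambda=\frac12\sqrt{t/V_f}$ and $P'_{ij}=P_{ij}(1+\lambda\psi_{ij})$. Since $|\lambda\psi_{ij}|\le1/2$, this is an irreducible transition matrix. It lies in $\mathcal N_{t/4}(P)$, because $(\sqrt{1+x}-1)^2\le x^2$. By part 1,
$$\pi'f-\pi f\ge\tfrac12\lambda V_f=\tfrac14\sqrt{V_ft}\ge\varepsilon_f(t)/8 .$$

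Otherwise, choose $i$ with $\pi_i/N_i=\omega$, and $j$ with $|\xi_f(i,j)|\ge\frac12\operatorname{osc}h_f$. Mix row $i$ with the point mass at $j$, giving the latter weight $t/(4N_i)<1$. Then $P'\in\mathcal N_{t/2}(P)$, because $\delta_{ik}^2\le|P'_{ik}-P_{ik}|$ for every $k$. By part 1, $|\pi'f-\pi f|\ge b_ft/16\ge\varepsilon_f(t)/32$. ∎

*Proof of Theorem 2.* Suppose that $Bt\le1/100$ and $P'\in\mathcal N_{t/2}(P)$. Then $x_i:=\sum_j\delta_{ij}^2\le t/(2N_i)\le1$. The Hellinger affinity between the two laws of the data is $\prod_i(1-x_i/2)^{N_i}\ge e^{-t/2}$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. Thus
$$\text{every test between $P$ and $P'$ errs with probability at least $e^{-t}/4$ under one of them.} \tag{8}$$
Together with Lemma 6, this proves part 2; constant $f$ is trivial.

For part 1, let $t'=\min\{t,1/(100B)\}$, so that $\varepsilon(t')\ge\min\{\varepsilon(t),1/100\}$. Choose $a$ with $\varepsilon_{f_a}(t')\ge\varepsilon(t')/2$. Lemma 6 gives $P'\in\mathcal N_{t'/2}(P)$ with
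$$|\pi_a'-\pi_a|\ge\pi_a\varepsilon(t')/64\qquad\text{and}\qquad\pi_a'\le\tfrac32\pi_a .$$
No vector has entrywise error below $\varepsilon(t')/160$ for both $\pi$ and $\pi'$. Now apply (8) with $t'$. ∎

*Proof of Remark 1.* Let $P'\in\mathcal N_t(P)$, mark its parameters by primes, and set $t'=\min\{t,1/(100B')\}$. Apply part 2 of Lemma 6 at $P'$ with $t'$. The resulting chain $P''$ lies in $\mathcal N_{4t}(P)$ by the triangle inequality. Part 1 at $P$ then gives
$$\varepsilon_f'(t')\le32|\pi''f-\pi'f|\lesssim\varepsilon_f(t).$$
Take $f=\mathbf 1_a/\pi_a'$, which is $f_a$ times a factor of at most 2. This yields $B't'\le\varepsilon'(t')\lesssim\varepsilon(t)\lesssim\sqrt{Bt}$. For $Bt\le c$, it follows that $t'=t$ and $B't\le c_0$. So Theorem 1 applies at $P'$, and its rates there are at most a constant times those at $P$. ∎

## Appendix B. Proofs in Section 5

*Proof of Lemma 1.* We have $\pi'f-\pi f=\pi'^\top(I-P)h_f$ and $\pi'^\top=\pi'^\top P'$. This gives (1).

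Next, recall that $(I-P)H_a=1-\mathbf 1_a/\pi_a$ and $H_a(a)=0$. By stationarity and the inequality $x^2-y^2\le2x(x-y)$,
$$\sum_i\pi_i\sigma_i^2(f_a)=\pi\big(H_a^2-(PH_a)^2\big)\le2\pi\big(H_a\,(I-P)H_a\big)=2\pi H_a\le2H_{\max}.$$
Multiplying by $\omega$ gives $V\le2B$.

Finally, $1/\pi_i=1+(PH_i)(i)\le2H_{\max}$. Hence $B\ge\pi_iH_{\max}/N_i\ge1/(2N_i)$. ∎

*Proof of Lemma 2.* Some state $a$ ends with $\ell_a=k_a$, so $T\ge k_a/\pi_a-Z\ge T_0-Z$. A state $i$ that attains the minimum in the definition of $T_0$ has $\ell_i/\pi_i\le T_0$, so $T\le T_0+Z$.

By Lemma 1, the predictable variation of $M^{f_a}$ satisfies $\langle M^{f_a}\rangle\le2H_{\max}(T_0+2Z)$. Let
$$\lambda=\sqrt{\frac{t+\log n}{H_{\max}T_0}},\qquad\text{so that}\qquad\lambda H_{\max}\le\sqrt3\,\eta\le\tfrac18 .$$
Let $\zeta$ be the positive part of $\max_{a,\pm}\big(\pm\lambda M^{f_a}-\lambda^2\langle M^{f_a}\rangle\big)$. By (F1), $\mathbb P\{\zeta>\log(2n)+x\}\le e^{-x}$ for $x\ge0$. Hence $\|\zeta\|_t\lesssim t+\log n$.

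Identity (2) for the functions $f_a$ gives
$$Z\le H_{\max}+\zeta/\lambda+2\lambda H_{\max}(T_0+2Z).$$
The coefficient of $Z$ on the right is at most $1/2$. Therefore
$$\|Z\|_t\lesssim H_{\max}+\sqrt{(t+\log n)H_{\max}T_0}\lesssim\eta T_0 .\qquad∎$$

## Appendix C. Proofs in Section 6

*Proof of Lemma 4.* Write $m=m_i$, and let $e_i$ denote the standard basis vectors. Then
$$P'=P-e_i\big(e_j^\top-P_{i\cdot}\big)/(m-1).$$
Fix $a$. If $a=i$, the hitting times of $a$ do not change, and we take $u=\theta=0$ for them.

Otherwise, let $G$ be the inverse of the restriction of $I-P$ to $[n]\setminus\{a\}$, extended by zero at $a$. The entry $G(b,i)$ is the expected number of visits to $i$ before hitting $a$, starting from $b$. For every irreducible chain [AF02, Chapter 2],
$$G(b,i)\le G(i,i)=\pi_i\big(H_a(i)+H_i(a)\big)\le2\pi_iH_{\max}\le2\beta m .$$
The variable $G(i,i)-G(j,i)$ lies in $[0,G(i,i)]$ and has mean 1. So
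$$\theta=\frac{G(i,i)-G(j,i)-1}{m-1}$$
satisfies $|\theta|\le4\beta$ and $\mathbb E\theta^2\le G(i,i)/(m-1)^2\le8\beta/m$.

The deletion multiplies the determinant of the restricted matrix by $1-\theta\ge1/2$. The restricted matrix therefore stays invertible, so $a$ remains reachable from every state. This holds for all $a$, so $P'$ is irreducible. The Sherman–Morrison formula gives
$$H_a'(b)-H_a(b)=\frac{G(b,i)\,\xi_a(i,j)}{(m-1)(1-\theta)}.$$
After division by $H_{\max}$, this has the required form.

For the stationary distribution, (1) gives $\pi_a'/\pi_a-1=-\pi_i'\,\xi_a(i,j)/(m-1)$. Taking $a=i$ shows that $\pi_i'=\pi_i/(1-\theta)$, now with $\theta=-\pi_i\xi_i(i,j)/(m-1)$. So we may take $u=-\pi_i\xi_a(i,j)/(m-1)$. We have $|\theta|\le2\beta$. Since $\pi_i(PH_i)(i)\le1$, we also have $\mathbb E\theta^2\le\pi_iH_{\max}/(m-1)^2\le4\beta/m$. ∎

*Proof of Lemma 5.* Write $H=H_a$, and let $I_{ij}$ be the interval between $H(i)$ and $H(j)$. By the triangle inequality, the sum in the lemma is at most $2\sum_{i,j}F_{ij}|I_{ij}|$.

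For a bounded interval $I\subset[0,\infty)$, choose $\phi$ with $\phi''=\mathbf 1_I$ and $\phi'(0)=0$. By stationarity and $(I-P)H=1-\mathbf 1_a/\pi_a$,
$$\sum_{i,j}F_{ij}\Big[\phi(H(j))-\phi(H(i))-\phi'(H(i))\big(H(j)-H(i)\big)\Big]=\sum_i\pi_i\phi'(H(i))\le|I| .$$
The bracket equals $\int_{I\cap I_{ij}}|H(j)-x|\,dx$, which is at least $\frac12|I\cap I_{ij}|^2$. Hence
$$\sum_{i,j}F_{ij}|I\cap I_{ij}|^2\le2|I|. \tag{9}$$

Let $S_x=\{i:H(i)\le x\}$. Partition $[0,\max H)$ into $O(\log(1/\pi_{\min}))$ intervals $I$ with the following property. Throughout $I$, the same one of $S_x$ and $S_x^c$ is the lighter set, and its $\pi$-mass lies in a fixed range $(\mu,2\mu]$. For such an interval,
$$E_I:=\sum_{i,j}F_{ij}|I\cap I_{ij}|=\int_I2F(S_x,S_x^c)\,dx\ge2\Phi\mu|I| .$$
The lighter sets are nested, and every pair with $|I\cap I_{ij}|>0$ has an endpoint in the largest of them. So these pairs carry total flow at most $4\mu$. Cauchy–Schwarz and (9) give $E_I^2\le8\mu|I|$.

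Combining the two bounds yields $E_I\le4/\Phi$. Summing over the intervals proves the lemma. ∎

## Appendix D. Standard inequalities

**(F1) Bernstein–Freedman** [Fre75, vdG95]. Let $M$ be a martingale with $M_0=0$, in discrete or continuous time, whose jumps are at most $b$ in absolute value. For $|\lambda|\le1/b$, the process $\exp(\lambda M-\lambda^2\langle M\rangle)$ is a supermartingale. If $\langle M\rangle\le v$, then $\sup|M|\lesssim\sqrt{vx}+bx$ with probability at least $1-2e^{-x}$, and $\|\sup|M|\|_q\lesssim\sqrt{vq}+bq$ for $q\ge2$.

**(F2) Marcinkiewicz–Zygmund.** If $\bar U$ is the average of $J$ independent copies of $U$ and $q\ge2$, then $\|\bar U-\mathbb EU\|_q\lesssim\sqrt{q/J}\,\|U\|_q$.

**(F3) Cut counting** [KS96]. For each integer $k\ge1$, a connected weighted undirected graph on $n$ vertices has at most $n^{2k}$ cuts whose weight is at most $k$ times the minimum.
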